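# Non-stationary Bandit Convex Optimization under Joint Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-stationarity in Bandit Convex Optimization is usually limited by the number of switches $S$, the total variation $\Delta$, or the path-length $P$. When several limits hold at once, existing guarantees take the smallest single-budget rate. Liu et al. (2025) gave a lower bound matching this rule for $S$ and $\Delta$ when the losses are well conditioned. We show that the rule is suboptimal in general, and prove lower bounds that determine how far it can be improved.

In fixed dimension, we find the minimax dynamic regret under all three budgets for convex losses of every smoothness order $k\ge2$. The rule is optimal for $k=2$ and loses a power of $T$ for every $k\ge3$. For quadratic losses the new rate is $(P\Delta)^{1/5}T^{3/5}$.

For convex quadratics with unknown Hessians, we then find the minimax regret for all $d,T,S,\Delta$, up to logarithms. It contains a term $d\,S^{2/7}\Delta^{1/7}T^{4/7}$ that can beat both single-budget rates by a power of $d$. Under $\Delta$ alone, the long-horizon rate is $d^{7/9}\Delta^{1/3}T^{2/3}$, which the usual conversion from switching regret cannot attain.

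## 1 Introduction

A price or a machine setting often has to be retuned from one noisy measurement at a time, while its best value moves. Bandit Convex Optimization models this task. An adversary fixes convex losses $f_1,\dots,f_T$ on a domain $\Theta\subset\mathbb R^d$. In round $t$ the learner plays $z_t\in\Theta$ and sees $y_t=f_t(z_t)+\xi_t$. With $u_t$ a minimizer of $f_t$, the dynamic regret is

$$R^{\rm dyn}(T)=\sum_{t=1}^T\mathbb E\,[f_t(z_t)-f_t(u_t)].$$

Sublinear regret requires a limit on how the environment changes. Three limits are in common use:

$$1+\sum_{t=2}^T\mathbf 1(u_t\ne u_{t-1})\le S,\qquad \sum_{t=2}^T\|f_t-f_{t-1}\|_\infty\le\Delta,\qquad \sum_{t=2}^T\|u_t-u_{t-1}\|\le P.\tag{1}$$

Liu, Baudry, Zimmert, Rebeschini and Akhavan [1] treat all three by converting each into a number of switches. They also impose $S$ and $\Delta$ together. For smooth, strongly convex losses they obtain the minimax rate $d\sqrt{ST}\wedge d^{2/3}\Delta^{1/3}T^{2/3}$, so a learner loses nothing by using one budget and ignoring the other. We ask how much can be gained, beyond that class, by using the budgets jointly.

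For a class $\mathcal F$ of losses, $R^\star(\mathcal F)$ denotes the minimax value of $R^{\rm dyn}(T)$ over sequences $(f_t,u_t)$ that satisfy all of (1). The learner may randomize, and knows $T$, $S\in[T]$ and $\Delta,P\ge0$. A budget is switched off by taking $S=T$, $\Delta=2T$ or $P=T$.

**Notation.** $\mathbb B^d$ is the Euclidean unit ball, $\|\cdot\|$ the Euclidean or operator norm, and $\|\cdot\|_\infty$ the supremum norm on $\Theta$. We write $\|x\|_A^2=x^\top Ax$, and $\wedge,\vee$ for minimum and maximum. Constants $c,C>0$ depend at most on the smoothness order $k$. The symbol $\asymp$ hides such constants, and $\lesssim$ also hides powers of $\log(2dT)$.

**Assumptions.** The domain is $\Theta=\mathbb B^d$, the noise is i.i.d. $\mathcal N(0,1)$, and $u_t\in\frac12\mathbb B^d$. We consider the following classes, each with an exponent $\gamma$.

- $\mathcal F_k$, for an integer $k\ge2$, contains the convex $C^k$ functions whose derivatives of orders $0,\dots,k$ along every unit direction are bounded by $1$ on $\Theta$. Here $\gamma=1-1/k$.
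- $\mathcal Q$ contains the quadratics $f(x)=f(u)+\|x-u\|_A^2$ with $A\succeq0$ and $\|f\|_\infty\le1$. Here $\gamma=1$. We call $A$ the Hessian, dropping a factor $2$.

No lower bound on the curvature is assumed.

### 1.1 Main contributions

Our first contribution is the minimax rate in $T,S,\Delta,P$ for each of these classes (Theorem 1). The single-budget rates are the same for all of them, but the joint rate is not. Thus smoothness beyond order two helps when $\Delta$ and $P$ are used together, although it does not help with either alone.

Our second contribution is the minimax rate on $\mathcal Q$ under $S$ and $\Delta$, including its dependence on $d$, at every horizon (Theorem 2). These two budgets interact because the Hessian can be relearned less often than the minimizer. For the same reason, the conversion in [1, Proposition 1] loses a power of $d$, whichever algorithm it is applied to (Corollary 1).

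**Table 1.** Instances of our results, with logarithms omitted. Each entry is both an upper and a lower bound.

| Class | Budgets | Best single-budget rate | Joint rate |
|---|---|---|---|
| $\mathcal F_2$, fixed $d$ | $\Delta=1,\ P=T^{1/6}$ | $T^{2/3}$ | $T^{2/3}$ |
| $\mathcal F_3$, fixed $d$ | $\Delta=1,\ P=T^{1/6}$ | $T^{2/3}$ | $T^{17/26}$ |
| $\mathcal Q$, fixed $d$ | $\Delta=1,\ P=T^{1/6}$ | $T^{2/3}$ | $T^{19/30}$ |
| $\mathcal Q$, $T\ge d^4$ | $\Delta=1,\ S\asymp d^{-17/18}T^{1/3}$ | $d^{49/63}T^{2/3}$ | $d^{46/63}T^{2/3}$ |

The lower bounds lose no logarithms. They also apply to the switching and path-length regrets of [1], which allow arbitrary comparators. The upper bounds concern regret against minimizers, and do not come with efficient algorithms.

### 1.2 Related work

*Non-stationary losses.* Total variation was studied in [2, 3] and path-length in [4]. For the latter, [1] proves bounds of order $P^{1/3}T^{2/3}$ from above and $P^{2/5}T^{3/5}$ from below. The guarantees we know for several budgets, in [1] and under full information in [5], are minima of single-budget bounds. Higher-order smoothness with a fixed loss is studied in [6], and quadratic losses in [7, 8].

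*Dependence on the dimension.* Rajaraman and Han [9] prove an $\Omega(d^{4/3}\sqrt T)$ lower bound for a fixed convex loss, by hiding the minimizer in a tube around an unknown subspace. Their construction is extended to other norms in [10], and to the final-point error of smooth losses in [11]. Restarting the $\widetilde O(d^{3/2}\sqrt T)$ adversarial algorithm of [12] gives the factor $d$ in front of $\Delta^{1/3}T^{2/3}$, while the lower bound of [1] has $d^{2/3}$.

*Techniques.* Our second lower bound takes from [9] the hidden subspace and the use of a posterior Fisher information matrix. We use a quadratic version, redraw its two parameters at different rates, and track both with one log-determinant. Learning the geometry at a coarser accuracy than the minimizer is an idea also used, for a fixed loss, in [11].

Our upper bounds use minimax duality [13], the information ratio [14], and the entropy of the comparator sequence [15]. Greedy partitions like the one below are standard in total-variation denoising [16]. We make no claim of priority for the stationary special cases of our theorems.

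### 1.3 A conversion for joint budgets

All our rates are expressed through an effective number of switches at accuracy $\varepsilon>0$:

$$N(\varepsilon)=1+\min\Big\{S-1,\ \frac\Delta\varepsilon,\ \frac P{\sqrt\varepsilon},\ \Big(\frac{P\Delta^\gamma}{\varepsilon}\Big)^{\frac1{1+\gamma}}\Big\}.\tag{2}$$

**Proposition 1.** *Let the losses lie in $\mathcal F_k$ or $\mathcal Q$ and satisfy (1). For every $\varepsilon>0$ there is a sequence $w_1,\dots,w_T\in\frac12\mathbb B^d$, with at most $N(\varepsilon)$ constant pieces, such that $f_t(w_t)-f_t(u_t)\le C\varepsilon$ for all $t$.*

The proof is in Appendix A. If $P\ge S-1$, the path-length constraint follows from the switching constraint. In that case $N(\varepsilon)=S\wedge(1+\Delta/\varepsilon)$ for $\varepsilon\le1$.

## 2 Total variation and path-length

For $D\ge1$, define

$$\Psi(D)=T\wedge\Big(D\sqrt T+\min\Big\{D\sqrt{ST},\ D^{\frac23}\Delta^{\frac13}T^{\frac23},\ D^{\frac45}P^{\frac25}T^{\frac35},\ \big(D^{2+2\gamma}P\Delta^\gamma T^{2+\gamma}\big)^{\frac1{3+2\gamma}}\Big\}\Big).$$

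**Theorem 1.** *For all $d,T,S,\Delta,P$,*

$$c\,\Psi(d)\le R^\star(\mathcal F_k)\lesssim\Psi(d^{5/2}),\qquad c\,\Psi(d)\le R^\star(\mathcal Q)\lesssim\Psi(d^{5/4}).$$

*If each Hessian is announced before its round, the minimax regret on $\mathcal Q$ is $\Psi(d)$ up to logarithms.*

The last term in the minimum is the joint rate. For $k=2$ it is the geometric mean of the two preceding terms, with weights $3/8$ and $5/8$, so it can be deleted. For $k\ge3$ it cannot. At $\Delta=1$ and $P=T^{1/6}$, its exponent in $T$ is $(13/6+\gamma)/(3+2\gamma)<2/3$. For quadratics it equals $d^{4/5}(P\Delta)^{1/5}T^{3/5}$.

### 2.1 Lower bound

To create a gap $\varepsilon$ while moving the minimizer by only $r$, the adversary must change the slope by about $\varepsilon/r$. With two bounded derivatives, this change can be undone right next to the minimizer. A smoother loss must carry it further, and a quadratic carries it across the whole domain. Saving path-length therefore costs variation. The next result shows that (2) captures this trade-off exactly.

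**Proposition 2.** *Let $\mathcal F$ be $\mathcal F_k$ or $\mathcal Q$. If $0<\varepsilon\le1$ and $\varepsilon^2T\le d^2N(\varepsilon)$, then $R^\star(\mathcal F)\ge c\,\varepsilon T$. On $\mathcal Q$, this holds even with a constant, known Hessian.*

Proposition 2 is proved in Appendix B.1, and Theorem 1 in Appendix D.

## 3 Switches and total variation in high dimension

We now consider $\mathcal Q$ under the two budgets of [1, Theorem 2]. With announced Hessians, Theorem 1 shows that $S$ and $\Delta$ do not interact. With unknown Hessians they do. Define

$$\begin{aligned}
\Phi_S&=d^{\frac23}S^{\frac13}T^{\frac23}\ \wedge\ d^{\frac54}\sqrt{ST},\\
\Phi_\Delta&=\big(d^{\frac23}T^{\frac23}+d^{\frac12}\Delta^{\frac14}T^{\frac34}\big)\ \wedge\ \big(d^{\frac54}\sqrt T+d\,\Delta^{\frac15}T^{\frac35}+d^{\frac79}\Delta^{\frac13}T^{\frac23}\big),\\
\Phi_{S,\Delta}&=d^{\frac54}S^{\frac14}\sqrt T+d\,S^{\frac27}\Delta^{\frac17}T^{\frac47}.
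\end{aligned}$$

**Theorem 2.** *Let $P\ge S-1$ and $\Phi=\min\{T,\Phi_S,\Phi_\Delta,\Phi_{S,\Delta}\}$. For all $d,T,S,\Delta$,*

$$c\,\Phi\le R^\star(\mathcal Q)\lesssim\Phi .$$

The single-budget rates are $T\wedge\Phi_S$ and $T\wedge\Phi_\Delta$. In the last row of Table 1, the joint term is smaller than both by $d^{1/21}$.

The conversion of [1]bounds dynamic regret by $R^{\rm swi}(T,S')+\Delta\lceil T/S'\rceil$. Here $R^{\rm swi}(T,S')$ is the worst-case regret against comparators with at most $S'$ constant pieces.

**Corollary 1.** *Let $\Delta=1$, $S=P=T$ and $T\ge d^4$. Then $R^\star(\mathcal Q)$ equals $d^{7/9}T^{2/3}$ up to logarithms. However, on $\mathcal Q$, every algorithm and every $S'\in[T]$ satisfy*

$$R^{\rm swi}(T,S')+\Delta\lceil T/S'\rceil\ge c\,d^{5/6}T^{2/3}.$$

Both statements are derived in Appendix D from Proposition 2 and the two propositions below.

### 3.1 Lower bound

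The hard losses have curvature $\varepsilon$ along a hidden subspace and curvature $\lambda\ge\varepsilon$ across it. Learning the subspace costs regret about $d^3/\lambda$. Without it, finding the minimizer takes about $\lambda d^2/\varepsilon^3$ rounds. The adversary can redraw the minimizer $N(\varepsilon)$ times, but the subspace only $N(\lambda)$ times. The joint term arises when $S$ limits the first count and $\Delta$ limits the second.

**Proposition 3.** *Let $P\ge S-1$ and $0<\varepsilon\le\lambda\le1$. If*

$$\varepsilon^3T\le\lambda d^2N(\varepsilon)\qquad\text{and}\qquad\lambda\varepsilon T\le d^3N(\lambda),\tag{3}$$

*then $R^\star(\mathcal Q)\ge c\,\varepsilon T$.*

The proof is in Appendix B.2.

### 3.2 Upper bounds

**Proposition 4.** *Let $1/T\le\varepsilon\le\lambda\le1$. Then:*

*(a) $R^\star(\mathcal Q)\lesssim\varepsilon T+d^{5/2}N(\varepsilon)/\varepsilon$.*

*(b) With announced Hessians, $d^{5/2}$ may be replaced by $d^2$ in (a).*

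*(c) $\displaystyle R^\star(\mathcal Q)\lesssim\varepsilon T+\frac{\lambda d^2}{\varepsilon^2}N(\varepsilon)+\mathbf 1(\lambda<1)\,\frac{d^3}\lambda\Big(1+\frac\Delta\lambda\Big)$.*

In (c), the learner periodically estimates the Hessian at accuracy $\lambda$. Each estimate then serves for many changes of the minimizer. The proof is in Appendix C.

## 4 Conclusion

Budgets on non-stationarity can be worth more together than separately. Higher smoothness couples $\Delta$ with $P$ and changes the exponent of $T$. Unknown curvature couples $\Delta$ with $S$ and changes the exponent of $d$. In both cases our lower bounds are matched up to logarithms in the parameter concerned.

We have not determined the dependence on $d$ when path-length is active and the Hessians are unknown. On $\mathcal Q$, Theorem 1 leaves a factor of at most $d^{1/4}$. The sharp dependence on $d$ for $\mathcal F_k$, efficient algorithms, and adaptation to unknown budgets also remain open.

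## Appendix A. Proof of Proposition 1

Fix $s<t$. Put $q=f_t-f_s$, $v=\|q\|_\infty\le2$ and $r=\|u_t-u_s\|$. We first show that $\|\nabla q\|\le Cv^\gamma$ on $\frac12\mathbb B^d$.

**Quadratic case.** Write $q(x)=q(0)+\langle b,x\rangle+x^\top Bx$ with $B$ symmetric. Evaluating at $0$ and at opposite unit vectors gives

$$\|b\|\le v,\qquad\|B\|\le2v,\qquad\|\nabla q\|\le3v\ \text{ on }\tfrac12\mathbb B^d.\tag{4}$$

The same computation shows that each $f\in\mathcal Q$ has $A\preceq2I$ and is $3$-Lipschitz on $\frac12\mathbb B^d$.

**Smooth case.** Assume $v>0$. Fix $x\in\frac12\mathbb B^d$, a unit vector $e$, and $h=\frac12(v/2)^{1/k}$. Let $p$ be the Taylor polynomial of degree $k-1$ of $\tau\mapsto q(x+\tau e)$ at $0$. On $[-h,h]$ we have $|p|\le v+2h^k/k!\le2v$. Markov's inequality for polynomials gives $|p'(0)|\le2k^2v/h\le Cv^\gamma$.

**Counting pieces.** Since $u_s$ minimizes $f_s$, we have $f_t(u_s)-f_t(u_t)\le q(u_s)-q(u_t)$. Moreover, $\nabla f_t(u_t)=0$ and $f_t$ has bounded second derivatives. Hence

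$$f_t(u_s)-f_t(u_t)\le C\min\{v,\ r^2,\ v^\gamma r\}.$$

Start with $s=1$, and set $w_t=u_s$ until the left side first exceeds $C\varepsilon$. At that round, open a new piece with $s=t$.

Suppose $n$ new pieces are opened, with associated values $(v_i,r_i)$. Each requires a switch, and satisfies $v_i>\varepsilon$, $r_i>\sqrt\varepsilon$ and $v_i^\gamma r_i>\varepsilon$. By the triangle inequality, $\sum v_i\le\Delta$ and $\sum r_i\le P$. This bounds $n$ by the first three terms of the minimum in (2). For the fourth, Hölder's inequality gives

$$n\,\varepsilon^{\frac1{1+\gamma}}\le\sum_i(v_i^\gamma r_i)^{\frac1{1+\gamma}}\le(\Delta^\gamma P)^{\frac1{1+\gamma}}.\qquad\blacksquare$$

## Appendix B. Proofs of lower bounds

**Common setup.** We draw the environment at random, in such a way that (1) always holds, and bound the average regret. Its parameter $\omega$ consists of independent vectors and matrices with the densities of Lemma 1 in Appendix B.3. Let $\pi$ be their joint density.

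Let $\mathcal H_t$ be generated by the learner's random seed and $y_1,\dots,y_t$, so that $z_t$ is $\mathcal H_{t-1}$-measurable. Write $\mathrm{gap}_t=f_t(z_t)-f_t(u_t)\ge0$.

The posterior density of $\omega$ given $\mathcal H_t$ is proportional to $\pi(\omega)\prod_{s\le t}e^{-(y_s-f_s(z_s))^2/2}$. It is Lipschitz and compactly supported. Its logarithmic gradient at the true parameter, the *score*, is

$$\Gamma_t=\nabla\log\pi(\omega)+\sum_{s\le t}\xi_s\nabla_\omega f_s(z_s).\tag{5}$$

As in the van Trees inequality [17], integration by parts gives

$$\mathbb E[\Gamma_t\mid\mathcal H_t]=0,\qquad\mathbb E[\omega\,\Gamma_t^\top\mid\mathcal H_t]=-I.\tag{6}$$

### B.1 Proof of Proposition 2

**Construction.** Split $[T]$ into $J=T\wedge\lfloor N(\varepsilon)\rfloor$ blocks of nearly equal length. By the hypothesis, each has length at most $4d^2/\varepsilon^2$.

Put $\bar v=\Delta/(J-1)$ and $\bar r=P/(J-1)$, both read as $\infty$ if $J=1$. By (2), we have $\bar v\ge\varepsilon$, $\bar r\ge\sqrt\varepsilon$ and $\bar r\,\bar v^\gamma\ge\varepsilon$. Define

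$$r=\bar r\wedge\varepsilon^{1-\gamma},\qquad v=(\varepsilon/r)^{1/\gamma},\qquad h=v^{1-\gamma}.$$

Then $\varepsilon\le v\le\bar v\wedge1$, $\ \sqrt\varepsilon\le r\le h\le1$, and $v/h=\varepsilon/r$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. In each block, draw a fresh $\theta\in\mathbb B^d$ and use the loss

$$f_\theta(x)=c_0\Big(\frac\varepsilon{r^2}\|x\|^2-2c_0v\,\phi_\theta(x/h)\Big),\qquad\phi_\theta(x)=\langle\theta,x\rangle\,\chi(\|x\|^2),$$

where $c_0$ is a sufficiently small constant.

The directional derivatives of $\phi_\theta$ of each order are bounded independently of $d$. Since $v/h^2\le\varepsilon/r^2$, we get $\nabla^2f_\theta\succeq c_0\varepsilon r^{-2}I$. For $\mathcal F_k$ we have $v=h^k$, so $f_\theta\in\mathcal F_k$. For $\mathcal Q$ we have $h=1$, so on $\Theta$ the loss is a quadratic whose Hessian does not depend on $\theta$.

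The minimizer is $c_0r\theta$. A change of block costs one switch, path-length at most $r\le\bar r$, and variation at most $v\le\bar v$. Thus (1) holds.

**Regret in a block.** Put $\hat\theta_t=z_t/(c_0r)$. Strong convexity and $\|\theta\|\le1$ give

$$\mathrm{gap}_t\ge c\,\varepsilon\|\hat\theta_t-\theta\|^2,\qquad\|\nabla_\theta f_\theta(z_t)\|^2\le C\varepsilon^2\|\hat\theta_t\|^2\le C\varepsilon(\mathrm{gap}_t+\varepsilon).$$

Consider a block of length $L$. If its expected regret exceeds $\varepsilon L$, we need nothing more from it. Otherwise, let $g_t$ be the component of (5) for its parameter $\theta$. The terms of (5) are orthogonal in $L^2$, and only rounds in this block contribute. Hence

$$\mathbb E\|g_t\|^2\le Cd^2+C\varepsilon^2L\le Cd^2.$$

By (6), $\mathbb E\langle\hat\theta_t-\theta,g_{t-1}\rangle=d$. Cauchy–Schwarz gives $\mathbb E\|\hat\theta_t-\theta\|^2\ge c$ in every round of the block. In both cases the block contributes at least $c\,\varepsilon L$. Summing over blocks completes the proof. $\blacksquare$

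### B.2 Proof of Proposition 3

If $d=1$, multiplying the inequalities in (3) gives $\varepsilon^2T\le N(\varepsilon)$, and Proposition 2 applies. So let $d\ge2$ and $m=\lfloor d/2\rfloor$. Denote the first $m$ coordinates of $x$ by $a$ and the next $m$ by $b$. For $z_t$, denote them by $a_t$ and $b_t$.

**Construction.** Split $[T]$ into $J=T\wedge\lfloor N(\varepsilon)\rfloor$ blocks of nearly equal length. Group consecutive blocks as evenly as possible into $J'=T\wedge\lfloor N(\lambda)\rfloor\le J$ epochs. By (3), every block length $L$ and epoch length $L'$ satisfy

$$L\le4\lambda d^2/\varepsilon^3,\qquad L'\le8d^3/(\lambda\varepsilon).\tag{7}$$

Draw a fresh $W\in\mathbb R^{m\times m}$ with $\|W\|\le1$ in each epoch, and a fresh $\theta\in\mathbb B^m$ in each block. Use the loss

$$f(x)=\tfrac18\big(\lambda\|b-Wa\|^2+\varepsilon\|a\|^2-\tfrac\varepsilon2\langle\theta,a\rangle\big).$$

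It lies in $\mathcal Q$, and has a minimizer in $\frac12\mathbb B^d$ with $(a,b)=(\theta/4,W\theta/4)$. The minimizers form at most $J\le S$ pieces. The total variation is at most $(J-1)\varepsilon/8+(J'-1)\lambda/4\le\Delta$. Finally,

$$\mathrm{gap}_t=\frac\lambda8\|b_t-Wa_t\|^2+\frac\varepsilon{128}\|4a_t-\theta\|^2.\tag{8}$$

Fix an epoch with expected regret at most $\varepsilon L'$, and a block inside it with expected regret at most $\varepsilon L$. All other epochs and blocks already have average regret above $\varepsilon$. It therefore suffices to show $\mathbb E\,\mathrm{gap}_t\ge c\,\varepsilon$ throughout this block.

**One information matrix for both parameters.** Let $G_t\in\mathbb R^{m\times m}$ and $g_t\in\mathbb R^m$ be the components of (5) for this epoch's $W$ and this block's $\theta$. Define

$$K_t=\mathbb E\big[m^{-2}G_t^\top G_t+m^{-1}g_tg_t^\top\ \big|\ \mathcal H_t\big].$$

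For $\mathcal H_t$-measurable vectors $a,b,w$, identity (6) gives $\mathbb E[\langle b-Wa,G_tw\rangle\mid\mathcal H_t]=m\langle a,w\rangle$. By Cauchy–Schwarz,

$$\langle a,w\rangle^2\le\mathbb E\big[\|b-Wa\|^2\mid\mathcal H_t\big]\;w^\top K_tw.$$

Taking $a=w$ and $b=0$ shows that $K_t\succeq I$. Taking $w=K_t^{-1}a$ then gives

$$a^\top K_t^{-1}a\le\mathbb E\big[\|b-Wa\|^2\mid\mathcal H_t\big].\tag{9}$$

Similarly, for $\mathcal H_t$-measurable $\hat\theta$,

$$\operatorname{tr}K_t^{-1}=\mathbb E\big[\langle\hat\theta-\theta,K_t^{-1}g_t\rangle\mid\mathcal H_t\big],\qquad\mathbb E\big[\|K_t^{-1}g_t\|^2\mid\mathcal H_t\big]\le m\operatorname{tr}K_t^{-1}.$$

Cauchy–Schwarz and the arithmetic–geometric mean inequality yield

$$\mathbb E\big[\|\hat\theta-\theta\|^2\mid\mathcal H_t\big]\ge m^{-1}\operatorname{tr}K_t^{-1}\ge(\det K_t)^{-1/m}.\tag{10}$$

**Growth of the determinant.** We have $\nabla_Wf=\frac\lambda4(Wa-b)a^\top$ and $\nabla_\theta f=-\frac\varepsilon{16}a$. Since $\xi_t$ is independent of $(\omega,\mathcal H_{t-1})$,

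$$\mathbb E[K_t\mid\mathcal H_{t-1}]\preceq K_{t-1}+\kappa_ta_ta_t^\top,\qquad\kappa_t=\frac{\lambda^2}{m^2}\mathbf 1(t\in\text{epoch})+\frac{\varepsilon^2}m\mathbf 1(t\in\text{block}).$$

Concavity of $\log\det$, followed by (9) and (8), gives

$$\mathbb E\log\det K_t-\mathbb E\log\det K_{t-1}\le\kappa_t\,\mathbb E\big[a_t^\top K_{t-1}^{-1}a_t\big]\le\frac{8\kappa_t}\lambda\,\mathbb E\,\mathrm{gap}_t.$$

Lemma 1 gives $\operatorname{tr}K_0\le Cm$, so $\log\det K_0\le Cm$. Summing and using (7), we obtain for every $t$

$$\mathbb E\log\det K_t\le Cm+\frac{8\lambda\varepsilon L'}{m^2}+\frac{8\varepsilon^3L}{\lambda m}\le Cm.$$

Apply (10) at time $t-1$ with $\hat\theta=4a_t$. By (8) and Jensen's inequality, $\mathbb E\,\mathrm{gap}_t\ge e^{-C}\varepsilon/128$ throughout the block. $\blacksquare$

### B.3 The priors

**Lemma 1.** *For $m\ge1$ and $p\in\{1,m\}$, there is a Lipschitz density $\pi$ on $\mathbb R^{m\times p}$, supported on $\{\|X\|\le1\}$, with $\mathbb E\|\nabla\log\pi\|_F^2\le Cm^2p$.*

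*Proof.* Let $\varphi$ be the density of a matrix with i.i.d. $\mathcal N(0,1/(64m))$ entries. Its expected operator norm is at most $1/4$, so $\|X\|\le1/2$ with probability at least $1/2$.

Put $\psi(X)=1\wedge(2-2\|X\|)_+$ and $\pi=\psi^2\varphi/Z$, where the normalizer satisfies $Z\ge1/2$. Since $\psi$ is $2$-Lipschitz,

$$\mathbb E\|\nabla\log\pi\|_F^2=Z^{-1}\int\|2\nabla\psi-64m\,\psi X\|_F^2\,\varphi\le Cm^2p.\qquad\blacksquare$$

## Appendix C. Proof of Proposition 4

### C.1 Reduction to a Bayesian problem

The admissible loss sequences form a bounded subset of a finite-dimensional space. Choose finitely many of them so that every admissible sequence is within $T^{-2}$ of a chosen one, in $\|\cdot\|_\infty$ and in every round. By Pinsker's inequality, this replacement changes the regret of any learner by at most a constant.

The regret vectors of randomized learners on this finite set form a bounded convex set. By the separating hyperplane theorem, it suffices to bound the average regret under an arbitrary prior, with a learner that knows the prior.

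Attach to each environment the sequence of Proposition 1, rounded to a $1/T$-net of $\frac12\mathbb B^d$ with at most $(1+T)^d$ points. Call the result $U=(w_1,\dots,w_T)$. Then

$$f_t(w_t)-f_t(u_t)\le C\varepsilon,\qquad\operatorname{Ent}(U)\le N(\varepsilon)\log\big(T(1+T)^d\big)\lesssim dN(\varepsilon),$$

where $\operatorname{Ent}$ is Shannon entropy.

Let $\mathbb E_t$ denote expectation given everything the learner has seen or drawn before choosing $z_t$. Let $A_t$ be the Hessian of $f_t$. Put $\mu_t=\mathbb E_tw_t$, $\ e_t=w_t-\mu_t$, $\ \bar A_t=\mathbb E_tA_t$, and

$$\delta_t=\mathbb E_t[f_t(\mu_t)-f_t(w_t)],\qquad\rho_t=\mathbb E_t\|e_t\|_{A_t}^2,\qquad\sigma_t=\mathbb E_t\|e_t\|^2_{\bar A_t}.$$

**Basic rule.** With probability $p_t=1\wedge(\varepsilon/\sigma_t)$, play $\mu_t+se_t'/2$. Here $s$ is uniform on $\{-1,0,1\}$, and $e_t'$ is an independent posterior copy of $e_t$. Otherwise play $\mu_t$.

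The action lies in $\Theta$. Its expected loss exceeds that of $\mu_t$ by $p_t\sigma_t/6\le\varepsilon$. Thus the regret of the basic rule is at most $C\varepsilon T+\sum_t\mathbb E\delta_t$.

Let $h_t=\mathbb E_t[f_t\mid U]-\mathbb E_tf_t$, and let $I_t=\mathbb E_t[h_t(z)^2]$ with $z$ drawn by the basic rule. Given the past and the action, the centered observation is sub-Gaussian with variance proxy $2$. By the Donsker–Varadhan formula, a round of the basic rule therefore has mutual information at least $I_t/4$ with $U$.

Consider any learner that follows the basic rule with probability at least $1/2$ in each round. The chain rule for mutual information gives

$$\sum_t\mathbb EI_t\le8\operatorname{Ent}(U)\lesssim dN(\varepsilon).\tag{11}$$

### C.2 A bound for one round, and parts (a) and (b)

**Lemma 2.** *(i) In every round, $\delta_t\le\varepsilon+21d^{3/2}I_t/\varepsilon$.*

*(ii) If $\ell_t\ge\varepsilon$ and $\sigma_t\le2\rho_t+6\ell_t$, then $\delta_t\le12dI_t/\varepsilon+6\sqrt{d\,\ell_tI_t/\varepsilon}$.*

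*Proof.* Drop the index $t$. For random vectors $X,Y\in\mathbb R^n$ and a copy $Y'$ of $Y$ independent of $X$,

$$(\mathbb E\langle X,Y\rangle)^2\le n\,\mathbb E\langle X,Y'\rangle^2.\tag{12}$$

Indeed, with $M=\mathbb EYY^\top$, apply Cauchy–Schwarz to $\langle M^{1/2}X,M^{-1/2}Y\rangle$, inverting $M$ on its range.

Write $h(\mu+x)=h(\mu)+\langle g,x\rangle+x^\top Bx$ and $q=\delta+\rho$. The vector $e$ is centered and determined by $U$. Expanding $f$ at $\mu$ therefore gives

$$q=-\mathbb E\langle g,e\rangle,\qquad\rho-\sigma=\mathbb E\langle B,ee^\top\rangle.$$

The variables $s$ and $s^2$ are uncorrelated, with variances $2/3$ and $2/9$. Using (12) in dimensions $d$ and $d^2$,

$$\frac Ip\ge\frac16\,\mathbb E\langle g,e'\rangle^2+\frac1{72}\,\mathbb E(e'^\top Be')^2\ge\frac{q^2}{6d}+\frac{(\sigma-\rho)^2}{72d^2}.$$

For (i), assume $\delta>\varepsilon$, so that $q\ge\delta\vee\rho$.

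- If $\sigma\le2q$, then $p\ge\varepsilon/(2q)$, and $I\ge\varepsilon q/(12d)$.
- Otherwise $p=\varepsilon/\sigma$ and $\sigma-\rho\ge\sigma/2$. The arithmetic–geometric mean inequality gives $I\ge\varepsilon q/(21d^{3/2})$.

For (ii), assume $\delta>0$. Then $1/p\le(2q+6\ell)/\varepsilon$, so $q^2\le12dIq/\varepsilon+36d\ell I/\varepsilon$. Solving for $q$ proves the claim. $\blacksquare$

Part (a) follows from Lemma 2(i) and (11).

If the hypothesis of Lemma 2(ii) holds in every round, then (11) and Cauchy–Schwarz give

$$\sum_t\mathbb E\delta_t\lesssim\frac{d^2N(\varepsilon)}\varepsilon+\Big(\frac{d^2N(\varepsilon)}\varepsilon\sum_t\mathbb E\ell_t\Big)^{1/2}.\tag{13}$$

For (b), let the learner retain only the rounding of each announced Hessian to a finite $1/T$-net. In C.1, choose the finite set separately for each sequence of roundings, so that the replacement preserves this information. Then $|\sigma_t-\rho_t|\le2/T$, and (13) with $\ell_t=\varepsilon$ proves (b).

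### C.3 Estimating the Hessian, and part (c)

Split time into epochs of length $\lceil T/(1+\Delta/\lambda)\rceil$. There are at most $2(1+\Delta/\lambda)$ epochs. Let $V_t$ be the total variation inside the epoch containing $t$. Then

$$\sum_tV_t\le2\lambda T.\tag{14}$$

To see this, note that epochs of length one have no internal variation, and otherwise the epoch length is at most $2T/(1+\Delta/\lambda)$. By (4), two Hessians in the epoch of $t$ differ by at most $2V_t$ in norm.

**The learner.** Put $\lambda_j=2^{-j}$, $\ j^*=\lceil\log_2(1/\lambda)\rceil$ and $\tau=C\sqrt{\log(2dT)}$. Each epoch starts with $H_0=2I$ and runs phases $j=0,\dots,j^*-1$, of lengths $L_j=\lceil Cd^3\tau^4/\lambda_j^2\rceil$. It then follows the basic rule, and we set $j=j^*$ in those rounds. Unfinished phases are abandoned when the epoch ends. For $\lambda=1$ there are no phases.

In each round of phase $j$, with probability $1/2$ the learner follows the basic rule and sets $X_t=0$. Otherwise it draws independent uniform unit vectors $\zeta,\zeta'$, and makes a *probe*:

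$$z_t=\mu_t+\tfrac14\sqrt{\lambda_j}\,H_j^{-1/2}(\zeta+\zeta'),\qquad X_t=\frac{16d^2}{\lambda_j}\,\tilde y_t\,\zeta\zeta'^\top.$$

Here $\tilde y_t$ is $y_t$ clipped to $[-\tau,\tau]$.

At the end of the phase, let $\bar X$ be the symmetric part of the average of the $X_t$, and set

$$H_{j+1}=H_j^{1/2}\bar XH_j^{1/2}+\tfrac18H_j+\lambda_{j+1}I.$$

If this violates $\lambda_{j+1}I\preceq H_{j+1}\preceq4I$, replace it by $2I$. Since $H_j\succeq\lambda_jI$ always, every probe lies in $\Theta$.

**Concentration.** We use the matrix Freedman inequality [18, Corollary 1.3]. Suppose $d\times d$ martingale differences $Y_t$ satisfy $\|Y_t\|\le b$. Suppose also that the sums of the conditional expectations of $Y_tY_t^\top$ and of $Y_t^\top Y_t$ both have norm at most $\nu$. Then

$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{\nu+bx/3}\Big).$$

Fix the environment. Only the term of $f_t(z_t)$ that is bilinear in $(\zeta,\zeta')$ correlates with $\zeta\zeta'^\top$. So, without clipping, the conditional mean of $X_t$ is $H_j^{-1/2}A_tH_j^{-1/2}$. Clipping changes it by at most $16d^2Te^{-(\tau-1)^2/2}\le1/16$.

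The centered $X_t$ satisfy the hypotheses above with $b=32d^2\tau/\lambda_j$ and $\nu=256L_jd^3\tau^2/\lambda_j^2$. Take $x=L_j/16$ and a union bound over the at most $T$ phases. Outside an event $F$ of probability at most $T^{-2}$, every completed phase satisfies

$$-\tfrac18H_j\preceq H_j^{1/2}\bar XH_j^{1/2}-A^{(j)}\preceq\tfrac18H_j,$$

where $A^{(j)}$ is the average Hessian over the phase. Consequently

$$A^{(j)}+\lambda_{j+1}I\preceq H_{j+1}\preceq A^{(j)}+\tfrac14H_j+\lambda_{j+1}I,\tag{15}$$

and no replacement occurs.

Put $\bar V_t=V_t+\mathbf 1_F$. For every round $t$ and every $H_j$ computed in its epoch, we claim that

$$A_t-2\bar V_tI\preceq H_j\preceq2A_t+(2\lambda_j+4\bar V_t)I.\tag{16}$$

On $F$, this follows from $A_t\preceq2I$ and $0\preceq H_j\preceq4I$. Off $F$, it holds for $j=0$. The lower bound for $j+1$ is immediate from (15). For the upper bound, (15) and induction give $H_{j+1}\preceq\frac32A_t+(2\lambda_{j+1}+3V_t)I$.

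**Regret.** Let $j$ be the current index in round $t$, and put $\ell_t=(\lambda\vee\lambda_j)+\mathbb E_t\bar V_t$. The matrix $H_j$ is known to the learner, and $\|e_t\|\le1$. Both sides of (16) therefore give

$$\sigma_t\le\mathbb E_t\|e_t\|_{H_j}^2+2\,\mathbb E_t\bar V_t\le2\rho_t+6\ell_t.$$

Hence (13) applies. By (16) again, the expected loss of a probe exceeds that of $\mu_t$ by

$$\frac{\lambda_j}{8d}\,\mathbb E_t\operatorname{tr}(A_tH_j^{-1})\le\lambda_j+\mathbb E_t\bar V_t.$$

Let $Q=\mathbf 1(\lambda<1)\,d^3\lambda^{-1}(1+\Delta/\lambda)$. In an epoch with variation $V$, we have $\sum_{j<j^*}L_j(\lambda_j+V)\lesssim d^3/\lambda+Vd^3/\lambda^2$. Summing over epochs, the probes cost $\lesssim Q+1$ in total. With (14), the same sum gives $\sum_t\mathbb E\ell_t\lesssim\lambda T+Q$.

The regret is therefore

$$\lesssim\ \varepsilon T+Q+\frac{d^2N(\varepsilon)}\varepsilon+\sqrt{\frac{d^2N(\varepsilon)}\varepsilon(\lambda T+Q)}\ \lesssim\ \varepsilon T+Q+\frac{\lambda d^2N(\varepsilon)}{\varepsilon^2}.\qquad\blacksquare$$

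## Appendix D. Proofs of the main theorems

### D.1 Proof of Theorem 1

The function $N$ is continuous and nonincreasing, so $\varepsilon^2T=D^2N(\varepsilon)$ has a unique solution $\varepsilon_D\ge T^{-1/2}$. Solving separately for each term of (2) gives $T(1\wedge\varepsilon_D)\asymp\Psi(D)$. All the lower bounds follow from Proposition 2 with $\varepsilon=1\wedge\varepsilon_d$.

For the upper bounds we may assume $\varepsilon_D\le1$, since regret never exceeds $2T$. For $\mathcal Q$, apply Proposition 4(a) at $\varepsilon_D$ with $D=d^{5/4}$. For announced Hessians, apply Proposition 4(b) with $D=d$.

For $\mathcal F_k$, we use [1, Corollary 2]. It concerns convex Lipschitz losses that are bounded by one, fixed in advance and observed without noise. For known $S'$, it gives an algorithm with regret $\lesssim d^{5/2}\sqrt{S'T}$ against every comparator with at most $S'$ constant pieces.

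Run that algorithm on the observations $y_t/M$, where $M=1+2\sqrt{\log(2T)}$. With probability at least $1-1/T$, all $|\xi_t|\le M-1$. Conditionally on any such noise sequence, the functions $(f_t+\xi_t)/M$ satisfy its assumptions. Taking $S'=\lfloor N(\varepsilon)\rfloor$ and using Proposition 1, we get

$$R^\star(\mathcal F_k)\lesssim\varepsilon T+d^{5/2}\sqrt{N(\varepsilon)T}.$$

Choose $\varepsilon=\varepsilon_D$ with $D=d^{5/2}$. $\blacksquare$

### D.2 Proof of Theorem 2

Here we write $N(x)=S\wedge(1+\Delta/x)$ for all $x>0$, which agrees with (2) for $x\le1$. Let $\lambda_-(\varepsilon)=\varepsilon^3T/(d^2N(\varepsilon))$, and let $\lambda_+(\varepsilon)$ be the solution of $\lambda\varepsilon T=d^3N(\lambda)$. Both are continuous, the first increasing and the second decreasing. Fix the largest $\varepsilon\le1$ with

$$\lambda_-(\varepsilon)\le1\wedge\lambda_+(\varepsilon).\tag{17}$$

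**Lower bound.** If $\lambda_-\le\varepsilon$, apply Proposition 2. Otherwise apply Proposition 3 with $\lambda=\lambda_-$. In both cases $R^\star(\mathcal Q)\ge c\,\varepsilon T$.

**Upper bound.** The case $\varepsilon=1$ is trivial. Otherwise equality holds in (17), and we call the common value $\lambda$.

We have $\lambda\ge\varepsilon$. If not, then $\lambda=\lambda_+$, and $d^3N(\lambda)=\lambda\varepsilon T<\varepsilon^2T<d^2N(\varepsilon)$, contradicting $N(\lambda)\ge N(\varepsilon)$. In particular $\varepsilon^2T\ge d^2$, so $\varepsilon\ge1/T$.

If $\lambda=1$ or $N(\lambda)=1+\Delta/\lambda$, every term in Proposition 4(c) is at most $\varepsilon T$. In the remaining case $N(\lambda)=N(\varepsilon)=S$, and $\lambda_-=\lambda_+$ reads $\varepsilon^2T=d^{5/2}S$. Proposition 4(a) then gives $R^\star(\mathcal Q)\lesssim\varepsilon T$.

**Evaluating $\varepsilon T$.** We have

$$\lambda_-\asymp\frac{\varepsilon^3T}{d^2S}\vee\Big(\frac{\varepsilon^3T}{d^2}\wedge\frac{\varepsilon^4T}{d^2\Delta}\Big),\qquad\lambda_+\asymp\frac{d^3S}{\varepsilon T}\wedge\Big(\frac{d^3}{\varepsilon T}\vee\sqrt{\frac{d^3\Delta}{\varepsilon T}}\Big).$$

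Compare each of the two parts of $\lambda_-$ with $1$ and with each of the two parts of $\lambda_+$. Up to constants, $\varepsilon T$ is the minimum of $T$ and the following six entries.

| Compared with | First part of $\lambda_-$ | Second part of $\lambda_-$ |
|---|---|---|
| $1$ | $d^{2/3}S^{1/3}T^{2/3}$ | $d^{2/3}T^{2/3}+d^{1/2}\Delta^{1/4}T^{3/4}$ |
| First part of $\lambda_+$ | $d^{5/4}\sqrt{ST}$ | $d^{5/4}S^{1/4}\sqrt T+d(S\Delta)^{1/5}T^{3/5}$ |
| Second part of $\lambda_+$ | $\Phi_{S,\Delta}$ | $d^{5/4}\sqrt T+d\Delta^{1/5}T^{3/5}+d\Delta^{1/7}T^{4/7}+d^{7/9}\Delta^{1/3}T^{2/3}$ |

In the bottom-right entry, the third term is at most the geometric mean of the first and fourth, with weights $4/7$ and $3/7$. It can be dropped.

The middle-right entry can be dropped too. It dominates the first two terms of the bottom-right entry. It also dominates $d^{5/4}\sqrt{ST}\wedge d^{7/9}\Delta^{1/3}T^{2/3}$, as the geometric mean with weights $2/5$ and $3/5$ shows. What remains is $\Phi$. $\blacksquare$

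### D.3 Proof of Corollary 1

The first claim follows by substitution in Theorem 2. For the second, apply that theorem with $S=S'$, $\Delta=2T$ and $P=T$. The minimizers are then admissible comparators, so $R^{\rm swi}(T,S')\ge c\,(T\wedge\Phi_{S'})$. Minimizing over $S'$ gives

$$R^{\rm swi}(T,S')+T/S'\ge c\min\{T,\ d^{1/2}T^{3/4},\ d^{5/6}T^{2/3}\}.$$

The last term is the smallest when $T\ge d^4$. $\blacksquare$
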